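\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathrm{1NN}}

\begin{document}
\title{Bounds for the Computational Sample Complexity\\ of 1NN Prototype Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a space of fixed dimension $d$, nearest-neighbour (1NN) classifiers with $m$ prototypes have VC dimension $O(m\log m)$, so that many examples suffice to learn one. We show that, under cryptographic assumptions, polynomial-time learners need polynomially more. Our main result assumes that sparse learning with errors is hard, in a range of parameters which we specify. For every $\varepsilon>0$ there is then a fixed dimension in which no polynomial-time learner, given $m^{2-\varepsilon}$ noise-free examples, has a constant advantage over guessing. This holds whatever form of classifier the learner returns. It follows that some training sets of size $N$ can be condensed to $N^{1/2+\varepsilon}$ prototypes, although no efficient algorithm can always reduce such sets to $o(N/\log N)$. With label noise, the standard assumption on sparse parities gives a lower bound $m^{\Omega(d)}$. Unconditionally, $O(m^{\lceil d/2\rceil}\log m)$ examples suffice in polynomial time, with arbitrary noise. In particular there is no polynomial gap in the plane.
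\end{abstract}

\section{Introduction}
\label{introduction}

The sample complexity of a family of classifiers is the number of examples needed to learn an accurate classifier. For fixed accuracy it is proportional to the VC dimension, provided that the learner may compute for as long as it likes. The number needed by a learner which runs in polynomial time is the \emph{computational} sample complexity \citep{DGR}, and it can be larger.

A 1NN classifier stores a set of labelled prototypes and gives each point the label of the closest one. Editing algorithms try to construct a small set of prototypes from a large training set. \citet{GK} asked how large that training set must be when there are $m$ prototypes in $\R^d$. For fixed $d$ they bounded the VC dimension by $O(m\log m)$ in the plane and by $O(m^2\log m)$ otherwise. They asked whether the quadratic growth is real, which would mean that the 1NN rule behaves differently outside the plane.

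For the VC dimension it is not real: the bound $O(m\log m)$ holds in every fixed dimension \citep{GJ,Anthony}. But this bound is of use only to a learner which can find a small classifier that fits its data. We therefore put the same question for polynomial-time learners, and we find that the quadratic growth returns. Our contributions are as follows. Throughout, $d$ is fixed and $m$ grows.

\begin{enumerate}
\item A lower bound of $m^{2-\varepsilon}$ examples for noise-free data, in dimension $O(\varepsilon^{-4})$ (Proposition~\ref{main} and Corollary~\ref{quadratic}). It implies that efficient editing can fail almost completely (Corollary~\ref{editing}).
\item Lower bounds whose exponent grows without limit, when the labels are noisy (Proposition~\ref{noise}) or when a fixed number of nearest prototypes vote (Proposition~\ref{votes}).
\item A polynomial-time learner which tolerates arbitrary noise and uses $O(m^{\lceil d/2\rceil}\log m)$ examples (Proposition~\ref{upperbound}). With the second item, this shows that the exponent for noisy data is $\Theta(d)$.
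\end{enumerate}

The lower bounds are reductions, and so they are conditional. This cannot be avoided without proving $\mathrm{P}\ne\mathrm{NP}$ (Remark~\ref{pnp}). The second item uses assumptions which are standard in learning theory. The first uses one which has been studied less, and we give unconditional evidence for it in Proposition~\ref{evidence}.

Section~\ref{framework} sets out the model and the assumptions, and section~\ref{lit} describes earlier work. The lower bounds occupy sections~\ref{lowerclean} and~\ref{lowernoisy}, and the upper bound section~\ref{upper}. We compare them in section~\ref{discussion} and collect them in section~\ref{conclusions}. The longer proofs are in the appendices.

\section{1NN classifiers and polynomial-time learning}
\label{framework}

We write $\NN(d,m)$ for the set of classifiers $\R^d\to\{+1,-1\}$ given by the Euclidean nearest-neighbour rule with $m$ labelled prototypes. Ties go to the prototype of lowest index. We write $G(d,m)$ for the classifiers whose positive region is an intersection of at most $m$ half-spaces. On a finite set of points we may increase $m$ by adding distant prototypes, and increase $d$ by adding zero co-ordinates, without changing any label.

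A \emph{polynomial-time learner} receives $m$, some independent labelled examples from a distribution $P$, and one further point from $P$ without its label. Co-ordinates are rational. The learner predicts the missing label in time polynomial in $m$ and the length of its input. It may be randomised, and the polynomial may depend on $d$. Its \emph{error} is the overall probability of a wrong prediction. This covers every efficient algorithm which returns an efficiently computable classifier, whether or not that classifier uses prototypes.

\begin{definition}
Classes $A_m$ are \emph{hard at exponent $\theta$} if the following holds for every polynomial-time learner. There are distributions $P_m$, each labelled without noise by a member of $A_m$, on which the error of the learner from $\lceil m^\theta\rceil$ examples is at least $1/2-o(1)$ as $m\to\infty$.
\end{definition}

We specify prototypes by affine \emph{costs}, using the familiar fact that a power diagram is a section of a Voronoi diagram \citep[see][]{Aurenhammer}.

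\begin{lemma}
\label{lift}
Let $Q_1,\dots,Q_m$ be affine functions on $\R^{d-1}$. There are $p_1,\dots,p_m\in\R^d$ such that, for every $\xi$, the distances from $(\xi,0)$ to the $p_j$ are in the same order as the numbers $Q_j(\xi)$.
\end{lemma}
\begin{proof}
Write $Q_j(\xi)=\alpha_j-2v_j\cdot\xi$. For large $C$, put $p_j=(v_j,\sqrt{C+\alpha_j-|v_j|^2})$. Then $|(\xi,0)-p_j|^2=|\xi|^2+C+Q_j(\xi)$.
\end{proof}

Each of our assumptions concerns $\lfloor n^\kappa\rfloor$ independent random equations in a uniformly random secret $s=(s_1,\dots,s_n)$. An equation has a left-hand side, which is public, and a value $t$. In the \emph{planted} case $t$ is computed from $s$. In the \emph{null} case $t$ is uniform and independent of everything else. The problem is \emph{hard} if, for every family of circuits of size polynomial in $n$, the acceptance probabilities in the two cases differ by $o(1)$.

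The first problem is a sparse form of learning with errors \citep{Regev,JLS}. Fix $k$. Let $B=n^k$, and let $q$ be the least prime exceeding $n^{2k}$. The secret lies in $\Z_q^n$. A left-hand side consists of indices $i_1,\dots,i_k\in\{1,\dots,n\}$ and coefficients $a_1,\dots,a_k\in\Z_q$, all uniform and independent. The planted value is
\begin{equation}
\label{lwe}
t\equiv a_1s_{i_1}+\dots+a_ks_{i_k}+e \pmod q,
\end{equation}
where the hidden error $e$ is uniform on $\{-B,\dots,B\}$. We call this problem $\mathrm{LWE}(k,\kappa)$.

\begin{assumption}
\label{Alwe}
$\mathrm{LWE}(k,\kappa)$ is hard for every even $k\ge4$ and every $\kappa<k-1$.
\end{assumption}

In the other two problems the secret lies in $\{0,1\}^n$, and a left-hand side is a uniform tuple of $r$ distinct indices.

\begin{assumption}[sparse parities; \citealp{Feige,Alekhnovich}]
\label{Axor}
Let $t=s_{i_1}\oplus\dots\oplus s_{i_r}\oplus e$, where the bit $e$ is $1$ with probability $1/4$. The problem is hard for every $r\ge3$ and every $\kappa<r/2$.
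\end{assumption}

\begin{assumption}[local generators; \citealp{Goldreich,AL,DV}]
\label{Aprg}
For every $\kappa$ there are $r$ and $F:\{0,1\}^r\to\{0,1\}$ for which the problem with $t=F(s_{i_1},\dots,s_{i_r})$ is hard.
\end{assumption}

All three are applied through the usual argument that a predictor is a distinguisher.

\begin{lemma}
\label{reduction}
Take a hard problem with $\lfloor n^\kappa\rfloor$ equations. Suppose that a randomised polynomial-time map turns one equation into a labelled point $(x,y)$, in such a way that
\begin{enumerate}
\item[(i)] in the null case, $y$ is uniform and independent of $x$;
\item[(ii)] in the planted case with secret $s$, the law of $(x,y)$ is within total variation distance $o(n^{-\kappa})$ of a distribution $P_{n,s}$, uniformly in $s$.
\end{enumerate}
Let $m_n=O(n^\alpha)$ be a strictly increasing sequence of integers, and let $n(m)$ be the largest $n$ with $m_n\le m$. If $0<\theta<\kappa/\alpha$, then every polynomial-time learner given $\lceil m^\theta\rceil$ examples from $P_{n(m),s}$ has error at least $1/2-o(1)$, on average over $s$.
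\end{lemma}
\begin{proof}
Put $n=n(m)$. Then $m<m_{n+1}=O(n^\alpha)$, so $\lceil m^\theta\rceil+1\le n^\kappa$ for large $m$. Convert that many equations, withhold the last label, and accept if the learner predicts it. This test has size polynomial in $n$. In the null case it accepts with probability $1/2$. If the average error were at most $1/2-\gamma$ for a fixed $\gamma>0$ and infinitely many $m$, then for infinitely many $n$ it would accept the planted case with probability at least $1/2+\gamma-o(1)$. Fixing its random choices gives circuits which contradict hardness.
\end{proof}

\begin{remark}
\label{pnp}
Suppose that $\mathrm{P}=\mathrm{NP}$. One can then find $m$ labelled affine costs with the fewest training errors in polynomial time, since an assignment of examples to costs can be checked by linear programming. These classifiers include $\NN(d,m)$, and by Lemma~\ref{lift} their VC dimension is at most that of $\NN(d+1,m)$. So $O(m\log m)$ examples would suffice.
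\end{remark}

\section{Related Work}
\label{lit}

The upper bounds of \citet{GK} come from shatter coefficients computed by \citet{DGL}. Their lower bounds rest mainly on the observation that a polytope with $m-1$ facets is a Voronoi cell of $m$ prototypes. The general theorem of \citet{GJ} on classes defined by polynomial inequalities gives VC dimension $O(dm\log m)$. \citet{Anthony} proves a bound of this order for any number of votes. It is sharp for $d\ge4$, by the lower bound of \citet{CMK} for polytopes.

Work on the computational side has mostly let the dimension grow. \citet{KS} showed, under lattice assumptions, that intersections of many half-spaces are then hard to learn. \citet{APS} and \citet{PV} have recently given subexponential algorithms, respectively for functions of a few half-spaces and for polytopes with a margin. In fixed dimension these classes can be learned in polynomial time, and what remains in question is the number of examples. For $G(d,m)$ without noise, the greedy covering method of \citet{BEHW} needs only $O(m\log^2m)$. So the route through polytopes, which settles the VC dimension, cannot give our main result.

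Gaps between statistical and computational sample complexity were first shown for classes designed to have them \citep{DGR,Servedio}. \citet{BKST} obtain gaps from worst-case assumptions. The closest earlier result to ours is that of \citet{DLS}, who found a gap for half-spaces over sparse vectors, with noise and in growing dimension. Our Proposition~\ref{noise} carries their approach to polytopes in fixed dimension. Proposition~\ref{votes} uses local generators in the manner of \citet{DV}. We know of no earlier gap for prototype classifiers in fixed dimension.

The main reduction borrows several devices. Hiding a bit in a shift of an equation is due to \citet{Regev}. Recovering it with quadratic inequalities, which become linear after lifting, is the method of \citet{KS}. Expanding coefficients into digits is common in lattice cryptography \citep{BV}. That neither of two nearly equal random numbers reveals which is the larger is familiar from the puzzle discussed by \citet{Cover}. The step which we believe to be new is to let two groups of prototypes evaluate half of an equation each, and to let the nearest-neighbour rule compare the halves.

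\section{Lower bound -- no label noise}
\label{lowerclean}

\begin{proposition}
\label{main}
Let $k$ be even, and suppose that $\mathrm{LWE}(k,\kappa)$ is hard. For every $0<\theta<2\kappa/k$ there is a dimension $d$ such that the classes $\NN(d,m)$ are hard at exponent $\theta$. The examples have integer co-ordinates of $O(\log m)$ bits.
\end{proposition}

The proof is in Appendix~\ref{appmain}, and we describe the idea here. A classifier with a prototype for every tuple of $k$ indices could evaluate (\ref{lwe}). This would be useless, because it would have more prototypes than there are equations. Instead we cut the left-hand side into two halves and add a public offset to each. Call the resulting values $z_1$ and $z_2$. Knowing only $t$ and a desired label $y$, we can choose the offsets so that $z_1$ is uniform modulo $q$ and
\[
z_2-z_1\equiv e+y(B+1)\pmod q.
\]
The two values are thus almost equal, and $y$ is the sign of their difference.

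One group of prototypes measures the distance from $z_1$ to the nearest multiple of $q$, and a second group does the same for $z_2$. The label is determined by which group wins, and by the side of the multiple on which the winning value lies. Each prototype depends on only $k/2$ indices. We also need prototypes for each multiple of $q$ which can occur, and writing the coefficients in a small base keeps these few. So about $n^{k/2}$ prototypes suffice, while each example is decided by one of about $n^k$ boundaries between them.

\begin{corollary}
\label{quadratic}
Under Assumption~\ref{Alwe}, for every $\varepsilon\in(0,1)$ there is $d_0=O(\varepsilon^{-4})$ such that the classes $\NN(d,m)$ are hard at exponent $2-\varepsilon$ for every fixed $d\ge d_0$.
\end{corollary}

The same construction limits what editing algorithms can do. They may place prototypes anywhere, and they may misclassify almost half of the training set.

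\begin{corollary}
\label{editing}
Under Assumption~\ref{Alwe}, for every $\varepsilon>0$ there are $d$ and $c>0$ for which no polynomial-time algorithm does the following. Given any $N$ labelled points in $\R^d$ which some $N^{1/2+\varepsilon}$ prototypes classify correctly, it returns, with probability at least $2/3$, at most $cN/\log N$ prototypes which classify at least $51\%$ of them correctly.
\end{corollary}

Both corollaries are proved in Appendix~\ref{appcor}.

A polynomial gap needs much less than Assumption~\ref{Alwe}: hardness for one even $k$ and one $\kappa>k/2$ is enough. But it does need more than $n^{k/2}$ equations, and this calls for comment. Over a fixed alphabet, spectral algorithms succeed just above $n^{k/2}$ \citep{AOW}. They rely on the same half of a left-hand side occurring in many equations. Here the coefficients are drawn from a large field, and a typical half does not occur again, even up to a scalar. The other natural attack is to find a small dependent set of equations and solve it by exhaustive search. The next result shows that there is no such set.

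\begin{proposition}
\label{evidence}
Let $\kappa<k-1$ and $0<\delta<(k-1-\kappa)/k$. With probability $1-o(1)$ over the left-hand sides of $\mathrm{LWE}(k,\kappa)$, every set of at most $n^\delta$ of them is linearly independent over $\Z_q$. Given such left-hand sides, any $\lfloor n^\delta\rfloor$ of the planted values are uniform and independent.
\end{proposition}
\begin{proof}
See Appendix~\ref{appevidence}.
\end{proof}

Hence a statistic has the same conditional mean in the planted and null cases if it is a sum of terms which each read at most $n^\delta$ values. This includes all polynomials of degree at most $n^\delta$ in the values. It is evidence for Assumption~\ref{Alwe}, and not a proof of it.

\section{Lower bounds -- label noise or several votes}
\label{lowernoisy}

When the labels are arbitrary, the learner is asked to come close to the error of the best classifier in the class. The exponent then grows with the dimension, even for polytopes.

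\begin{proposition}
\label{noise}
Let $d\ge6$, $r=\lfloor d/2\rfloor$ and $0<\theta<r/2$. Under Assumption~\ref{Axor}, for every polynomial-time learner there are distributions $P_m$ on $\R^d\times\{+1,-1\}$ with the following properties for large $m$. Both $G(d,m)$ and $\NN(d,m)$ contain a classifier with error $1/2-2^{-r-1}$. The learner, given $\lceil m^\theta\rceil$ examples, has error at least $1/2-o(1)$.
\end{proposition}

Noise is not needed if several prototypes vote. For odd $K$, let $K\mathrm{NN}(d,m)$ be the set of classifiers which return the majority label of the $K$ nearest among $m$ prototypes.

\begin{proposition}
\label{votes}
Under Assumption~\ref{Aprg}, for every $\theta>0$ there are constants $d$ and $K$ such that the classes $K\mathrm{NN}(d,m)$ are hard at exponent $\theta$.
\end{proposition}

The proofs are in Appendix~\ref{appnoise}.

\section{Upper bounds}
\label{upper}

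\begin{proposition}
\label{upperbound}
Fix $d\ge1$ and $\varepsilon\in(0,1)$. There is a polynomial-time learner which, for $m\ge2$, uses $O(m^{\lceil d/2\rceil}\log m)$ examples and has, for every distribution, error at most $\varepsilon$ above the infimum of the errors of the classifiers in $\NN(d,m)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appupper}.
\end{proof}

The learner does not look for prototypes. A Voronoi diagram can be cut into $O(m^{\lceil d/2\rceil})$ simplices, and in fixed dimension all the ways in which a simplex can meet the sample can be listed. A linear programme finds the best fractional partition of the sample into that many pieces. Randomised rounding, of the kind used by \citet{KT}, turns it into a short decision list. The ingredients are standard. We include the result because it shows how far the lower bounds could be improved.

\section{Discussion of asymptotic behaviour}
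\label{discussion}

For fixed $d\ge4$, polytopes and 1NN classifiers both have VC dimension $\Theta(m\log m)$. On noise-free data, polytopes can be learned efficiently from $O(m\log^2m)$ examples. By Corollary~\ref{quadratic}, 1NN classifiers in a large enough dimension need almost $m^2$. The two classes therefore differ in a way that the VC dimension does not detect.

The quadratic bound of \citet{GK} counts one hyperplane for each pair of prototypes. It overestimates the VC dimension because those hyperplanes share only $dm$ parameters. Our result says that, in the worst case, an efficient learner cannot exploit this sharing. It needs nearly as many examples as there are pairs. Since $O(m\log m)$ examples suffice in the plane, there is a polynomial difference between the plane and higher dimensions, of the kind which they contemplated.

With noise, the exponent of $m$ for small fixed $\varepsilon$ lies between $\lfloor d/2\rfloor/2$ and $\lceil d/2\rceil$. For $d\ge10$ the lower value exceeds $2$. Even a training set of size $O(m^2\log m)$ is then too small for an efficient learner.

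Two questions about noise-free data remain open. Our dimension is a large constant, and we have no superlinear exponent for $d=3$ or $d=4$, where Proposition~\ref{upperbound} gives $O(m^2\log m)$. Nor do we know whether the exponent ever exceeds $2$ with a single vote. It would also be valuable to obtain a polynomial gap for noise-free 1NN classifiers from Assumption~\ref{Axor} or~\ref{Aprg}.

\section{Conclusions}
\label{conclusions}

\begin{table}[htb]
\caption{Examples needed by polynomial-time learners, for fixed dimension and accuracy. In every row, $O(m\log m)$ examples suffice if time is unlimited. Here $\varepsilon>0$ and $\theta$ are arbitrary constants.}
\label{results}
\centering
\medskip
\begin{tabular}{lllll}
Bound & Setting & Dimension & Examples & Assumption\\
\hline
Lower & 1NN, no noise & $d\ge d_0(\varepsilon)$ & $m^{2-\varepsilon}$ & \ref{Alwe}\\
Lower & 1NN, noise & $d\ge6$ & $m^{\lfloor d/2\rfloor/2-\varepsilon}$ & \ref{Axor}\\
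Lower & $K(\theta)$ votes, no noise & $d\ge d_0(\theta)$ & $m^{\theta}$ & \ref{Aprg}\\
Upper & 1NN, noise & $d\le2$ & $O(m\log m)$ & none\\
Upper & 1NN, noise & any $d$ & $O(m^{\lceil d/2\rceil}\log m)$ & none
\end{tabular}
\end{table}

Table~\ref{results} lists our bounds. Under the stated assumptions, the VC dimension understates by a polynomial factor the amount of data which an efficient algorithm needs in order to learn a prototype classifier. This happens in a space of constant dimension, and without any noise. The lower bounds apply to prototype selection, to prototype generation, and to methods which use no prototypes. Like the VC dimension itself, they concern the worst distribution, and a particular data set may be easier.

\begin{thebibliography}{99}
\small
\bibitem[Alekhnovich(2003)]{Alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.
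\bibitem[Allen et~al.(2015)]{AOW} S. R. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. In \emph{FOCS}, 2015.
\bibitem[Alman et~al.(2026)]{APS} J. Alman, S. Patel and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem[Anthony(2026)]{Anthony} M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.
\bibitem[Applebaum and Lovett(2016)]{AL} B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. In \emph{STOC}, 2016.
\bibitem[Aurenhammer(1987)]{Aurenhammer} F. Aurenhammer. Power diagrams: properties, algorithms and applications. \emph{SIAM J. Comput.}, 16, 1987.
\bibitem[Blanc et~al.(2025)]{BKST} G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
\bibitem[Blumer et~al.(1989)]{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
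\bibitem[Brakerski and Vaikuntanathan(2011)]{BV} Z. Brakerski and V. Vaikuntanathan. Efficient fully homomorphic encryption from (standard) LWE. In \emph{FOCS}, 2011.
\bibitem[Cover(1987)]{Cover} T. M. Cover. Pick the largest number. In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem[Csik\'os et~al.(2019)]{CMK} M. Csik\'os, N. H. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 20, 2019.
\bibitem[Daniely et~al.(2013)]{DLS} A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In \emph{NIPS}, 2013.
\bibitem[Daniely and Vardi(2021)]{DV} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem[Decatur et~al.(2000)]{DGR} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29, 2000.
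\bibitem[Devroye et~al.(1996)]{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Feige(2002)]{Feige} U. Feige. Relations between average case complexity and approximation complexity. In \emph{STOC}, 2002.
\bibitem[Goldberg and Jerrum(1995)]{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Goldreich(2000)]{Goldreich} O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
\bibitem[Gunn and Kuncheva(2019)]{GK} I. A. D. Gunn and L. I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.
\bibitem[Jain et~al.(2024)]{JLS} A. Jain, H. Lin and S. Saha. A systematic study of sparse LWE. In \emph{CRYPTO}, 2024.
\bibitem[Kleinberg and Tardos(2002)]{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 49, 2002.
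\bibitem[Klivans and Sherstov(2009)]{KS} A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 75, 2009.
\bibitem[McMullen(1970)]{McMullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17, 1970.
\bibitem[Patel and Vempala(2026)]{PV} S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem[Regev(2009)]{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.
\bibitem[Servedio(2000)]{Servedio} R. A. Servedio. Computational sample complexity and attribute-efficient learning. \emph{J. Comput. Syst. Sci.}, 60, 2000.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{main}}
\label{appmain}

Put $w=k/2$, and choose $\beta>0$ with $\theta(w+\beta)<\kappa$. For $n\ge2$ define
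\begin{equation}
\label{parameters}
A=\lceil n^\beta\rceil,\qquad \ell=\left\lceil\frac{2k+1}{\beta}\right\rceil,\qquad D=w\ell,\qquad d=(D+1)(D+4)+5.
\end{equation}
Only $A$ depends on $n$. By Bertrand's postulate, $q\le2n^{2k}\le A^\ell$. We identify $\Z_q$ with $\{0,\dots,q-1\}$, and write $[u]$ for the residue of $u$ in this set.

\paragraph{From an equation to an example.}
Divide the positions into $H_1=\{1,\dots,w\}$ and $H_2=\{w+1,\dots,k\}$. Number the $w$-tuples of indices from $1$ to $n^w$. For $\nu\in\{1,2\}$, let $I_\nu$ be the number of the tuple $(i_h)_{h\in H_\nu}$. Expand each coefficient in base $A$:
\[
a_h=\sum_{j=0}^{\ell-1}a_{hj}A^j,\qquad 0\le a_{hj}<A.
\]
Choose $y\in\{+1,-1\}$ and $b_1\in\Z_q$ uniformly and independently, and put
\begin{equation}
\label{offset}
b_2=[\,b_1+t+y(B+1)\,].
\end{equation}
For each $\nu$, the point $x$ has as co-ordinates $I_\nu$, $I_\nu^2$, and all monomials of degree one or two in the $D+1$ numbers $b_\nu$ and $a_{hj}$, where $h\in H_\nu$ and $0\le j<\ell$. A last co-ordinate is zero. This makes
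\[
2\left(2+(D+1)+\tfrac12(D+1)(D+2)\right)+1=d
\]
co-ordinates, each an integer of $O(\log n)$ bits. The example is $(x,y)$.

In the null case $t$ is uniform, so $b_2$ is uniform and independent of the left-hand side, of $b_1$ and of $y$. Hence $y$ is independent of $x$. This is condition (i) of Lemma~\ref{reduction}.

\paragraph{The prototypes.}
Fix a secret $s$. Let $\nu\in\{1,2\}$, and let $I$ be the number of any tuple $(i'_h)_{h\in H_\nu}$. Define the linear form
\[
z_{\nu,I}=b_\nu+\sum_{h\in H_\nu}\sum_{j=0}^{\ell-1}\left[(-1)^{\nu-1}A^js_{i'_h}\right]a_{hj}.
\]
It is evaluated over the integers. On every example,
\begin{equation}
\label{range}
0\le z_{\nu,I}\le(q-1)\bigl(1+D(A-1)\bigr)\le qDA.
\end{equation}
For every $\nu$, every $I$, every $c\in\{0,\dots,DA\}$ and every $\sigma\in\{+1,-1\}$, take the cost
\begin{equation}
\label{cost}
Q_{\nu,I,c,\sigma}=q^2(I_\nu-I)^2+\left(z_{\nu,I}-cq-\frac{\sigma}{4}\right)^2.
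\end{equation}
Give it the label $\sigma$ if $\nu=1$, and $-\sigma$ if $\nu=2$. On expanding the squares we see that (\ref{cost}) is an affine function of the first $d-1$ co-ordinates of $x$. Lemma~\ref{lift} therefore gives a 1NN classifier $g_s$ in $\R^d$ which returns the label of the smallest cost. Its number of prototypes is
\begin{equation}
\label{count}
m_n=4n^w(DA+1)=O(n^{w+\beta}).
\end{equation}

\begin{lemma}
\label{decode}
In the planted case, for every $s$,
\[
\Pr\bigl(g_s(x)\ne y\bigr)\le\frac{8B+5}{q}\le13n^{-k}.
\]
\end{lemma}
\begin{proof}
Write $z_\nu=z_{\nu,I_\nu}$. Modulo $q$,
\[
z_1\equiv b_1+\sum_{h\in H_1}a_hs_{i_h},\qquad z_2\equiv b_2-\sum_{h\in H_2}a_hs_{i_h}.
\]
By (\ref{lwe}) and (\ref{offset}), $z_2-z_1\equiv\Delta$, where $\Delta=e+y(B+1)$. Since $|e|\le B$, the integer $\Delta$ has sign $y$, and $1\le|\Delta|\le2B+1$.

Let $\rho_\nu$ be the integer in $(-q/2,q/2)$ congruent to $z_\nu$. Because $b_1$ is uniform, so is $\rho_1$. The condition
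\begin{equation}
\label{good}
2B+1<|\rho_1|<\frac q2-(2B+1)
\end{equation}
excludes at most $(4B+3)+(4B+2)=8B+5$ values. It remains to show that (\ref{good}) implies $g_s(x)=y$.

Let $\tau$ be the sign of $\rho_1$. By (\ref{good}), $\rho_1+\Delta$ lies in $(-q/2,q/2)$ and has sign $\tau$. So $\rho_2=\rho_1+\Delta$, and
\begin{equation}
\label{compare}
|\rho_2|=|\rho_1|+\tau\Delta.
\end{equation}
Consider the costs with a given $\nu$. Those with $I\ne I_\nu$ are at least $q^2$. Among those with $I=I_\nu$, the unique smallest has $cq=z_\nu-\rho_\nu$ and $\sigma=\tau$. This value of $c$ is available, by (\ref{range}), and the cost is $(|\rho_\nu|-1/4)^2<q^2$. As $|\rho_\nu|\ge1$, the overall winner belongs to the half with the smaller $|\rho_\nu|$.

If $\tau=y$, then (\ref{compare}) gives $|\rho_1|<|\rho_2|$. The first half wins, with label $\tau=y$. If $\tau=-y$, then $|\rho_2|<|\rho_1|$. The second half wins, with label $-\tau=y$.
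\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
We may assume that $\kappa<k$. Indeed, hardness for $\kappa$ implies hardness for every smaller value, which deals with $\kappa=k$. For $\kappa>k$ the problem is not hard: with high probability $n^{\Omega(1)}$ equations have the indices $(1,\dots,k)$, and the $q^k$ candidates for $(s_1,\dots,s_k)$ can be tested against them.

Let $P_{n,s}$ be the law of $(x,g_s(x))$ in the planted case. It is labelled without noise by a member of $\NN(d,m)$, for every $m\ge m_n$. By Lemma~\ref{decode} it is within total variation distance $13n^{-k}=o(n^{-\kappa})$ of the law of $(x,y)$. This is condition (ii) of Lemma~\ref{reduction}. Apply that lemma with $\alpha=w+\beta$, and choose for each $m$ a secret on which the error of the learner is at least its average.
\end{proof}

\begin{remark}
The construction does not depend on the law of the left-hand sides, of the secret or of the error. It needs only that $q$ is odd and polynomial in $n$, and that $|e|\le B$ with $(B+1)/q=o(n^{-\kappa})$. Any other choice of parameters with these properties would serve, with a suitable constant $\ell$.
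\end{remark}

\section{Proofs of Corollaries \ref{quadratic} and \ref{editing}}
\label{appcor}

\begin{proof}[Proof of Corollary \ref{quadratic}]
Take $w=\lceil4/\varepsilon\rceil$, $k=2w$, $\kappa=k-2$ and $\beta=1$. Then
\[
\frac{\kappa}{w+\beta}=2-\frac4{w+1}>2-\varepsilon.
\]
In (\ref{parameters}) we have $D=w(4w+1)$, so the dimension is $O(\varepsilon^{-4})$. Larger dimensions follow by adding zero co-ordinates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{editing}]
Again take $k=2w$, $\kappa=k-2$ and $\beta=1$, now with $(w+1)/(2w-2)<1/2+\varepsilon$. Convert all $N=n^\kappa$ equations into examples, and run the supposed algorithm for its allotted time. Accept if it returns at most $cN/\log N$ prototypes which classify at least $51\%$ of the examples correctly.

In the planted case, Lemma~\ref{decode} shows that $g_s$ classifies all the examples correctly with probability $1-o(1)$. By (\ref{count}) it has at most $N^{1/2+\varepsilon}$ prototypes for large $n$. So we accept with probability at least $2/3-o(1)$.

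In the null case the labels are independent fair signs, given the points. Classifiers with at most $cN/\log N$ prototypes have VC dimension at most $V=C_dcN$, where $C_d$ depends only on $d$ \citep{GJ}. By Sauer's lemma they produce at most $(eN/V)^V$ labellings, which is at most $\exp(10^{-4}N)$ if $c$ is small enough. By Hoeffding's inequality, each labelling agrees with $51\%$ of the labels with probability at most $\exp(-2\cdot10^{-4}N)$. So we accept with probability $o(1)$, which contradicts Assumption~\ref{Alwe}.
\end{proof}

\section{Proof of Proposition \ref{evidence}}
\label{appevidence}

\begin{proof}
Regard a left-hand side as a vector in $\Z_q^n$, adding the coefficients of any repeated index. A minimal dependent set of $u$ such vectors satisfies a linear relation whose $u$ multipliers are all non-zero.

Fix $u$ equations. The probability that their $ku$ indices take exactly $v$ values is at most $n^v(v/n)^{ku}$. Condition on such indices, and fix non-zero multipliers. The $v$ corresponding co-ordinates of the linear combination involve disjoint non-empty sets of coefficients, so they are uniform and independent. They all vanish with probability $q^{-v}$. Hence a relation with non-zero multipliers exists with probability at most $\min(1,q^{u-v})$.

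Since $q\ge n$, we have $n^v\min(1,q^{u-v})\le n^u$. Also $v\le ku$, and there are at most $n^{\kappa u}$ sets of $u$ equations. The probability of a dependent set of size at most $n^\delta$ is therefore at most
\[
\sum_{1\le u\le n^\delta}ku\;n^{\kappa u}\,n^u\left(\frac{ku}{n}\right)^{ku}
\le\sum_{u\ge1}ku\left(k^kn^{\kappa+1-k+k\delta}\right)^u=o(1).
\]
Linearly independent forms in a uniform secret are uniform and independent, and they remain so when independent errors are added.
\end{proof}

\section{Proofs of Propositions \ref{noise} and \ref{votes}}
\label{appnoise}

\begin{proof}[Proof of Proposition \ref{noise}]
Choose $\kappa$ with $\theta<\kappa<r/2$. Given an equation $(i_1,\dots,i_r;t)$, draw independent uniform bits $b_1,\dots,b_r$, and put $u_h=2i_h+b_h$. Let
\[
x=(u_1,u_1^2,\dots,u_r,u_r^2)\in\R^{2r},
\]
and let $y=+1$ exactly when $b_1\oplus\dots\oplus b_r=t$. In the null case $y$ is uniform and independent of $x$. Let $P_{n,s}$ be the law of $(x,y)$ in the planted case.

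For $1\le h\le r$ and $1\le i\le n$, the inequality
\[
\bigl(u_h-(2i+1-s_i)\bigr)^2\ge\tfrac12
\]
is linear in $x$. An example violates it exactly when $i_h=i$ and $b_h\ne s_i$. So the polyhedron defined by these $rn$ inequalities contains $x$ exactly on the event $E$ that $b_h=s_{i_h}$ for all $h$. We have $\Pr(E)=2^{-r}$, $\Pr(y=+1)=1/2$ and $\Pr(y=+1\mid E)=3/4$. The classifier which is positive on the polyhedron therefore has error
\[
\tfrac12-\tfrac34\,2^{-r}+\tfrac14\,2^{-r}=\tfrac12-2^{-r-1}.
\]
No example lies on a bounding hyperplane, and so the polyhedron has an interior point. Following \citet{GK}, place a positive prototype at that point, and negative ones at its reflections in the $rn$ hyperplanes. This 1NN classifier gives the same labels to all examples. Now apply Lemma~\ref{reduction} with $m_n=rn+1$ and $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{votes}]
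Choose $\kappa>\theta$, and take $r$ and $F$ from Assumption~\ref{Aprg}. Map an equation to
\[
x=(i_1,i_1^2,\dots,i_r,i_r^2,0)\in\R^{2r+1},\qquad y=(-1)^t.
\]
Put $K=2^{r+1}-1$. We use two kinds of cost, both affine in $x$, and realise them by Lemma~\ref{lift}.

For each $h\in\{1,\dots,r\}$ and each $i$ with $s_i=1$, take $2^h$ costs of the form $(i_h-i)^2+\pi$, with distinct constants $\pi\in(0,1/4)$. Label half of them $+1$ and half $-1$. Also take $K$ constant costs in $(1/2,3/4)$, in strictly increasing order, with labels $\lambda_1,\dots,\lambda_K$ to be chosen.

For a given example put $U=\sum_h2^{h-1}s_{i_h}$, so that $0\le U\le2^r-1$. Exactly $2U$ costs of the first kind are below $1/4$, and their labels cancel. The others of that kind exceed $1$. So the $K$ votes add up to $\lambda_1+\dots+\lambda_{K-2U}$.

The partial sums of lengths $1,3,\dots,K$ can be made to equal any prescribed sequence of signs, because two further labels can change a sum by $-2$, $0$ or $2$. Since $U$ determines $(s_{i_1},\dots,s_{i_r})$, we can choose the labels so that the votes always add up to $(-1)^{F(s_{i_1},\dots,s_{i_r})}$. The planted examples are then labelled without noise by a classifier with at most $m_n=2^{r+1}n+K$ prototypes. Apply Lemma~\ref{reduction} with $\alpha=1$.
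\end{proof}

\section{Proof of Proposition \ref{upperbound}}
\label{appupper}

Call an intersection of $d+1$ open half-spaces of $\R^d$ a \emph{region}.

\begin{lemma}
\label{triangulate}
There is an integer $C_d$ such that, for every $g\in\NN(d,m)$ and every finite $X\subset\R^d$, there are at most $T=C_dm^{\lceil d/2\rceil}$ labelled regions with the following property. Each $x\in X$ lies in exactly one of them, and its label is $g(x)$.
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_m$ be the prototypes. Put $f_j(x)=2p_j\cdot x-|p_j|^2+\delta_j$, where $\delta_1>\dots>\delta_m>0$ are small. At each $x\in X$ the largest $f_j$ is then unique, and it belongs to the prototype which decides $g(x)$.

Take a simplex $S$ with $X$ in its interior, and a number $Z$ exceeding every $f_j$ on $S$. Consider the polytope
\[
\Pi=\{(x,z)\in\R^{d+1}: x\in S,\ \max_jf_j(x)\le z\le Z\}.
\]
For generic $\delta_j$, no point lies on $d+2$ of its $m+d+2$ defining hyperplanes. To see this, take a linear dependence among the normals of $d+2$ of them. If it involves the graph of some $f_j$, a common point imposes a non-trivial affine equation on the $\delta_j$. Otherwise it involves all $d+1$ vertical sides, and these have no common point. So $\Pi$ is simple.

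By the Upper Bound Theorem \citep{McMullen}, a $(d+1)$-dimensional polytope with at most $m+d+2$ facets has $O(m^{\lfloor(d+1)/2\rfloor})=O(m^{\lceil d/2\rceil})$ vertices. Each vertex of $\Pi$ lies in $(d+1)!$ complete flags of faces. So the barycentric subdivision of its boundary has $O(m^{\lceil d/2\rceil})$ simplices of dimension $d$. Those lying on the graphs of the $f_j$ project to a triangulation of $S$. Give each projected simplex the label of the corresponding prototype.

Finally, translate the triangulation by a small generic vector $v$. For each $x\in X$, the point $x-v$ lies in the interior of exactly one of the original simplices, and it has the same unique largest $f_j$ as $x$. The interiors of the translated simplices are the required regions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upperbound}]
Let the sample be $(x_1,y_1),\dots,(x_N,y_N)$. Open half-spaces pick out at most $(N+1)^{d+1}$ subsets of it. We can list these subsets, with a rational half-space for each, by adding the points one at a time and testing both extensions of each subset by linear programming. Taking intersections gives, in polynomial time, a list which represents every subset picked out by a region.

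Introduce a variable $c_{R,\sigma}\ge0$ for each listed region $R$ and each label $\sigma$. Solve the linear programme
\[
\text{minimise}\quad\frac1N\sum_{i=1}^N\sum_{R\ni x_i}c_{R,-y_i}
\]
subject to
\[
\sum_{R,\sigma}c_{R,\sigma}\le T,\qquad\sum_{R\ni x_i}(c_{R,+1}+c_{R,-1})=1\quad(1\le i\le N).
\]
By Lemma~\ref{triangulate} it is feasible, and its value is at most the training error of every $g\in\NN(d,m)$. So its expected value is at most the infimum of the true errors of these classifiers.

Draw $L=\lceil T\ln(2/\varepsilon)\rceil$ labelled regions independently, with probabilities proportional to $c_{R,\sigma}$. Classify a point by the label of the first region which contains it, and by $+1$ if there is none. Each draw contains $x_i$ with probability at least $1/T$, so $x_i$ is left uncovered with probability at most $\varepsilon/2$. Given that it is covered, the first region to contain it has the wrong label with probability $\sum_{R\ni x_i}c_{R,-y_i}$. The expected training error is therefore at most the value of the programme plus $\varepsilon/2$.

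Lists of $L$ labelled regions produce at most $\bigl(2(N+1)^{(d+1)^2}\bigr)^L$ labellings of any $N$ points. By the Vapnik--Chervonenkis inequality \citep[ch.~12]{DGL}, the expected supremum over all such lists of the difference between true error and training error is $O(\sqrt{L\log N/N})$, for fixed $d$. This is at most $\varepsilon/2$ for some $N=O(T\log T)=O(m^{\lceil d/2\rceil}\log m)$.
\end{proof}

\end{document}
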